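# Rank–Drift–Interference: An Asymptotically Sharp Worst-Case Law for Orthogonal Calibration in Asynchronous Federated Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal calibration protects old tasks by projecting each client update off a rank-$d$ subspace. C²-AFCL takes this subspace from a top-$d$ SVD and treats its total squared movement, the projection drift $\Delta$, as an error term. We determine how well *any* rule for choosing the subspace can protect $T$ fixed task directions. We assume $R$ rounds with step size $R^{-1/2}$, worst-case updates of norm at most one, and a projector chosen before the update is seen. Letting $R\to\infty$ and then $d,\,T/d\to\infty$, we prove that the minimax squared interference with the worst old task is, uniformly in $\Delta$,

$$(1+o(1))\max\Big\{\psi_1,\ \frac{\psi_2}{1-e^{-\psi_2\Delta/2}}\Big\},\qquad \psi_i=\big(1-(d^i/T)^{2/d}\big)_+ ,$$

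where the second term means $2/\Delta$ when $\psi_2=0$. On $T>d$ orthonormal tasks, every fixed projector suffers interference of order $R$, and vanishing drift forces the interference to diverge. In this model, drift is therefore necessary for protection.

## 1 INTRODUCTION

Asynchronous Federated Continual Learning (AFCL) lets clients start new tasks at their own pace Shenaj et al. (2023). The server receives updates that it can neither schedule nor predict, and it must keep them from damaging earlier tasks.

The paper *C²-AFCL: Cross-task Calibration for Asynchronous Federated Continual Learning* records one direction per old task. It then removes from each update its component along the top $d$ singular vectors of these directions. Its convergence bound, stated for step sizes of order $R^{-1/2}$, contains a term proportional to the drift of the projector. This suggests moving the projector as little as possible.

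However, that bound concerns only the active task. When there are more than $d$ old tasks, two kinds of update sequence can harm them:

- **Pushing.** The updates follow an unprotected task direction until the projector turns to cover it. Answering quickly costs drift.
- **Zigzagging.** The updates stay in a $(d+1)$-dimensional space, where one direction is always free, and slowly carry the model outward. No amount of drift prevents this.

We show that these two attacks determine the minimax interference, including its leading constant. Our contributions, all under Assumptions 5.1–5.3, are as follows:

- We prove lower bounds for every rank-$d$ policy with a drift budget. One of them holds at finite horizon and shows that the drift term cannot vanish while the interference stays bounded.
- We construct a policy whose limiting interference is $O(\ln T/d+1/\Delta)$. It rests on a norm that controls all $T$ tasks but has Euclidean curvature outside $d$ directions.
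- We show that the bounds match up to a factor $1+o(1)$ as $d,\,T/d\to\infty$. The resulting law changes form at $T=d^2$.

## 2 BACKGROUND AND RELATED WORK

**Projection Methods in Continual Learning.** Projecting off stored directions underlies OGD Farajtabar et al. (2020), GPM Saha et al. (2021) and the federated method FOT Bakman et al. (2023). Recent work justifies the leading eigenvectors by their minimal residual energy Yoo et al. (2026). That argument compares fixed subspaces, whereas we optimize over sequences of subspaces. Woodruff & Zhou (2026) study the same drift measure under the name recourse, with low-rank approximation as the objective.

**Discrepancy Minimization.** The closest earlier technique is that of Levy et al. (2017), which builds on Lovett & Meka (2015); see also Pesenti & Vladu (2023). Levy et al. step orthogonally to the iterate, the gradient of a potential, the heaviest constraints and the top Hessian eigenvectors. We take this list of directions from them, and our condition (3) is an analogue of the Lovett–Meka condition. For unlimited drift, an upper bound of order $\ln(T/d)/d$ should be regarded as implicit in their analysis. To our knowledge, the sharp constant, the dependence on drift and the threshold at $d^2$ are new.

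**Geometric Games.** Stepping orthogonally to a radius, and zigzagging outward in reply, go back to Spencer (1977) and Kohn & Serfaty (2006). Blanc & Rossi (2019) connect subspace-choosing games to Hessian eigenvalues. None of these games charges for changing the subspace. Our potential was suggested by the Riesz kernels in Harvey & Lawson (2013). The expression $1-T^{-2/d}$ is the Gaussian rate–distortion quantity familiar from sphere covering Wyner (1967).

## 3 PROBLEM FORMULATION AND PRELIMINARIES

The old tasks are unit vectors $a_1,\dots,a_T\in\mathbb R^D$, with $D>d$. In round $r=0,\dots,R-1$, the server holds an orthogonal projector $P_r$ of rank $d$, receives an update $\delta_r$, and sets

$$w_{r+1}=w_r+\eta(I-P_r)\delta_r,\qquad w_0=0,\qquad \eta=R^{-1/2}.$$

Staleness, heterogeneity and intra-client calibration affect only which vector $\delta_r$ arrives. We call $t=r/R$ the *time*. The two quantities of interest are

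$$\text{drift}=\sum_r\|P_{r+1}-P_r\|_F^2,\qquad \text{interference}=\max_{r,j}\langle a_j,w_r\rangle^2 .$$

If task $j$ has the regression loss $\frac12\langle a_j,w\rangle^2$, then all its gradients are multiples of $a_j$, and the interference is exactly twice the largest forgetting.

Define $f(z)=(1-z^{-2/d})_+$, $\psi_1=f(T/d)$ and $\psi_2=f(T/d^2)$. For $c\ge1$, concavity of $1-e^{-x}$ gives

$$f(cz)\le f(z)+\frac{2\ln c}{d},\qquad f(z^c)\le cf(z),\qquad d\,f(z)\ge\min\{d/2,\ln z\}.\tag{1}$$

Define also $\Gamma(\psi,\Delta)=\psi/(1-e^{-\psi\Delta/2})$, with $\Gamma(0,\Delta)=2/\Delta$ and $\Gamma(\psi,\infty)=\psi$. This function is nondecreasing and 1-Lipschitz in $\psi$, because $x/(1-e^{-x})$ increases while $x/(1-e^{-x})-x=x/(e^x-1)$ decreases. For $X>\psi$ and finite $\Delta$, the *radius schedule* $\rho(t)=\sqrt{X-\psi(1-t)}$ satisfies

$$\int_0^1\frac{2\,dt}{\rho(t)^2}=\Delta\iff X=\Gamma(\psi,\Delta),\tag{2}$$

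and the integral is strictly decreasing in $X$.

## 4 CONTROLLING INTERFERENCE VIA A ROTATING SUBSPACE

Our policy has two components. A norm identifies the directions that are dangerous at the current model, and a sphere move blocks them at a controlled cost in drift. Algorithm 1 combines the two.

Fix integers $m\ge2$ and $k\ge1$ with $m+2k+1\le d$. Let $U_0$ be the span of the top $k$ eigenvectors of $\sum_ja_ja_j^\top$, and put $\mathcal H=U_0^\perp$.

---

**Algorithm 1:** Rotating calibration

**Input:** a radius schedule $\rho$, a rule for choosing the levels in (3), and small $\epsilon,\gamma,h>0$. Every projector in Steps 1–3 has $U_0$ in its range.

1. **Ball phase.** Let $t$ be the current time. This phase lasts $\lceil\epsilon R\rceil$ rounds. Hold the projector fixed until $\|w\|\ge\rho(t)$. Spend the remaining rounds on one sphere move with $\nu=w/\|w\|$ and $\ell=\|w\|$.
2. Let $t_0$ be the current time. If $\|w\|\le\rho(t_0)$, return to Step 1. Otherwise build the potential $V$ of (5) with $\rho_0=\|w\|$ and $\xi=w/\rho_0$.
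3. **Locked phase.** Make a sphere move with $\nu=\nabla V/\|\nabla V\|$, $\ell=\|\nabla V\|/(2+6\epsilon)$ and the subspace $W$ of (6). End the move once its displacement reaches $h$ or its duration reaches $h^2$. If then $\|w\|\le\rho(t)$ at the current time $t$, return to Step 1. Otherwise repeat Step 3.

Before each sphere move, spend $\lceil R^{1/4}\rceil$ extra rounds rotating evenly to its first projector. The variables $w$ and $t$ above ignore these extra rounds.

---

### 4.1 A Norm for Selecting Directions

Let $\phi$ be the even function on $(-1,1)$ with $\phi(0)=0$ and $\phi''(s)=m(1-s^2)^{-(m+2)/2}$. It tends to infinity at $\pm1$, so for each $z>0$ there is a unique $q(z)\in(0,1)$ with $\phi(\sqrt{q(z)})=z$.

Take unit vectors $b_1,\dots,b_T$ and *levels* $q_j\in(0,1)$ such that

$$\sum_j\pi_j\le k,\qquad \pi_j:=1/\phi(\sqrt{q_j}).\tag{3}$$

Write $s_j=\langle b_j,x\rangle$ and $\beta(z)=2k\,((z-1)_+/\epsilon)^3$. On the open unit ball, set

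$$\Phi(x)=\beta\big((1+\epsilon)\|x\|^2\big)+\sum_j\big[\pi_j\phi(s_j)+\beta(s_j^2/q_j)\big].\tag{4}$$

Let $N$ be the norm whose unit ball is $\{\Phi\le k\}$.

In Step 2, write the projection of $a_j$ onto $\mathcal H$ as $c_j\xi+c_j'b_j$, where $b_j\in\mathcal H$ is a unit vector orthogonal to $\xi$. Build $N$ on $\mathcal H\oplus\mathbb R$ from the vectors $(b_j,0)$. For $w=u\xi+y\in\mathcal H$ with $y\perp\xi$, define

$$V(w)=u^2+N(y,\gamma)^2+(X+2)\,\epsilon^{-3}(u^2-\rho_0^2)_+^3 .\tag{5}$$

The extra coordinate $\gamma$ makes $V$ twice continuously differentiable. Let $Z$ be the subspace given by Lemma 5.4 at $(y,\gamma)$. Choose a $d$-dimensional space $W$ containing $U_0$, $\xi$ and the projection of $Z$ onto $\mathcal H$. Then

$$\nabla V(w)\in W,\qquad \tfrac12\nabla^2V(w)[v,v]\le(1+\epsilon)\|v\|^2\quad\text{for all }v\perp W.\tag{6}$$

### 4.2 Sphere Moves for Limiting Drift

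A *sphere move* from $w^\circ$ is specified by a $d$-dimensional space $W$, a unit vector $\nu\in W$ and a radius $\ell$. Put $c=w^\circ-\ell\nu$ and $U=W\cap\nu^\perp$. In each round, $P_r$ projects onto $U\oplus\mathbb R(w_r-c)$.

Let $p=w_r-w^\circ$ be the displacement. Let $\tau$ be the sum of the squared step lengths in the move, which is at most its duration. Every step is orthogonal to $U$ and to $w_r-c$, so $\|w_r-c\|^2=\ell^2+\tau$. Hence

$$p\perp U,\qquad 2\ell\langle\nu,p\rangle=\tau-\|p\|^2.\tag{7}$$

Only the line $\mathbb R(w_r-c)$ turns, and the tangent of its turning angle is at most $\eta/\ell$. Each round therefore costs at most $2/(R\ell^2)$ in drift.

## 5 THEORETICAL ANALYSIS

We list the assumptions first, followed by two lemmas and the main theorems.

**Assumption 5.1** (Fixed Task Directions.) The vectors $a_j$ are known to the server and do not change during the $R$ rounds.

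**Assumption 5.2** (Bounded Updates.) The updates are arbitrary subject to $\|\delta_r\|\le1$.

**Assumption 5.3** (Predictable Projectors with Bounded Drift.) The projector $P_r$ is a function of $\delta_0,\dots,\delta_{r-1}$, and the drift is at most $\Delta$ on every update sequence.

Every sequence allowed by Assumption 5.2 can arise from smooth, noiseless clients: let client $r$ have the loss $-\langle\delta_r,w\rangle$ and report once, in round $r$. Assumption 5.3 covers any SVD rule computed from earlier updates that keeps to the budget. Under these assumptions, define

$$\mathcal I(T,d,\Delta)=\sup_{D,\,a_1,\dots,a_T}\ \limsup_{R\to\infty}\ \inf_{\text{policies}}\ \sup_{\text{updates}}\ \max_{r,j}\langle a_j,w_r\rangle^2 .$$

**Lemma 5.4** (Calibration Norm.) Under (3), $N$ is a norm, and it is $C^2$ jointly in $x\ne0$ and $b_1,\dots,b_T$. Moreover:

1. $\|x\|\le N(x)$ and $\langle b_j,x\rangle^2\le(1+\epsilon)q_jN(x)^2$ for all $j$.
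2. For each $x\ne0$ there is a subspace $Z\ni\nabla N(x)$ of dimension at most $m+k$ such that $\frac12\nabla^2(N^2)(x)[v,v]\le(1+\epsilon)\|v\|^2$ for all $v\perp Z$.

**Lemma 5.5** (Necessity of Drift.) Let $g_1,\dots,g_M$ be orthonormal, with $M>d$. Fix a policy satisfying Assumption 5.3.

1. If $2\sqrt{\Delta/R}+4/R\le0.1$, then some update sequence gives, for some $i$ and $r$,
$$|\langle g_i,w_r\rangle|\ge\frac{1-\sqrt{d/M}}{2\sqrt\Delta+4/\sqrt R}.$$
2. Let $\rho>0$ be continuous with $\int_0^1 2\rho^{-2}>\Delta$. For large $R$, some update sequence gives, for some $i$ and $r$,
$$|\langle g_i,w_r\rangle|\ge(1-\sqrt{d/M})\,\rho(r/R)-o(1),$$
where the error term does not depend on the policy.

**Theorem 5.6** (Upper Bounds.) Suppose Assumptions 5.1–5.3 hold. Let $m\ge2$, $k\ge1$, $m+2k+1\le d$, $0<\theta\le1$ and $0<\Delta<\infty$. Put $Q_1=q(2T/k)$, $Q_2=q(2T/(k\theta)^2)$ and $X_2=\Gamma(Q_2,\Delta)$. Then

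$$\text{(a) }\ \mathcal I\le\Gamma(Q_1,\Delta),\qquad \text{(b) }\ \sqrt{\mathcal I}\le\max\Big\{\sqrt{X_2},\ \theta\sqrt{X_2}+\sqrt{Q_1(X_2+1)}\Big\}.$$

The function $q$ satisfies

$$\sqrt{q(z)}\le\sqrt{(1-z^{-2/m})_+}+\sqrt{2/m}.\tag{8}$$

For the lower bounds, define the covering quantity

$$\chi(n)=\max_{b_1,\dots,b_n\in S^d}\ \min_{x\in S^d}\ \max_i\langle b_i,x\rangle^2,$$

where $S^d$ is the unit sphere of $\mathbb R^{d+1}$.

**Theorem 5.7** (Lower Bounds.) Suppose Assumptions 5.1–5.3 hold. Then (a) $\mathcal I\ge\chi(T)$ for every $\Delta$. If $0<\Delta<\infty$ and $T\ge MLn$ for integers $M>d$, $L\ge2$ and $n\ge1$, then

$$\text{(b) }\ \mathcal I\ge\cos^2\!\Big(\frac{\pi}{2L}\Big)\big(1-\sqrt{d/M}\big)^2\,\Gamma(\chi(n),\Delta).$$

**Theorem 5.8** (Rank–Drift–Interference Law.) Suppose Assumptions 5.1–5.3 hold. As $d\to\infty$ and $T/d\to\infty$, uniformly in $\Delta\in(0,\infty]$,

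$$\mathcal I(T,d,\Delta)=(1+o(1))\max\{\psi_1,\ \Gamma(\psi_2,\Delta)\}.$$

Appendix A proves the upper bounds. Appendix B proves the lower bounds and Theorem 5.8.

## 6 CONSEQUENCES

**Main Regimes.** Table 1 evaluates Theorem 5.8.

Table 1: Minimax interference up to a factor $1+o(1)$. The numbers $p$, $\lambda$ and $c$ are fixed and positive.

| Regime | $\mathcal I(T,d,\Delta)$ |
|---|---|
| $d\ll T\le d^2$ | $\max\{2\ln(T/d)/d,\ 2/\Delta\}$ |
| $T=d^p$, $p>2$, $\Delta=\lambda d/\ln d$ | $\frac{2\ln d}{d}\max\big\{p-1,\ \frac{p-2}{1-e^{-(p-2)\lambda}}\big\}$ |
| $T=e^{cd}$ | $\Gamma(1-e^{-2c},\Delta)$ |
| $\ln T\gg d$ | $1/(1-e^{-\Delta/2})$ |

For $T\le d^2$, rank and drift are separate bottlenecks, and drift beyond $d/\ln(T/d)$ gains nothing at leading order. Above $d^2$, there are enough tasks for a push and a later zigzag to reinforce each other on the same task.

**Comparison with a Fixed SVD.** Take $T>d$ orthonormal tasks and any fixed $P$. Some task has $\|(I-P)a_j\|^2\ge1-d/T$. Repeating the unit update along $(I-P)a_j$ gives interference at least $(1-d/T)R$. In contrast, Theorem 5.6(a) achieves limiting interference $\varepsilon\in(0,1)$ with rank $O(\ln T/\varepsilon)$ and drift $O(1/\varepsilon)$.

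**The Drift Term of C²-AFCL.** For its drift term to decay like $R^{-1/2}$, one needs $\Delta=O(R^{-1/2})$. Lemma 5.5(1) then forces worst-case interference $\Omega(\sqrt R)$ on the same tasks, however the subspace is estimated from earlier updates.

## 7 CONCLUSION

We determined, to leading order, how much protection a rank-$d$ projector can give for a given drift. The result concerns fixed task directions and worst-case updates. The upper bound is a limit in $R$, and we do not quantify the horizon it needs. Rank is also the only cost to plasticity that we count, and we make no claim about progress on the new task.

## REFERENCES

- *C²-AFCL: Cross-task Calibration for Asynchronous Federated Continual Learning.* Manuscript.
- Y. F. Bakman, D. N. Yaldiz, Y. H. Ezzeldin, S. Avestimehr. Federated orthogonal training. arXiv, 2023.
- P. Blanc, J. D. Rossi. Games for eigenvalues of the Hessian and concave/convex envelopes. *J. Math. Pures Appl.*, 2019.
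- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- M. Farajtabar, N. Azizan, A. Mott, A. Li. Orthogonal gradient descent for continual learning. *AISTATS*, 2020.
- F. R. Harvey, H. B. Lawson. p-convexity, p-plurisubharmonicity and the Levi problem. *Indiana Univ. Math. J.*, 2013.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- R. V. Kohn, S. Serfaty. A deterministic-control-based approach to motion by curvature. *Comm. Pure Appl. Math.*, 2006.
- A. Levy, H. Ramadas, T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*, 2017.
- S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
- L. Pesenti, A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.
- G. Saha, I. Garg, K. Roy. Gradient projection memory for continual learning. *ICLR*, 2021.
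- D. Shenaj, M. Toldo, A. Rigon, P. Zanuttigh. Asynchronous federated continual learning. *CVPR Workshops*, 2023.
- J. Spencer. Balancing games. *J. Combin. Theory B*, 1977.
- D. P. Woodruff, S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.
- A. D. Wyner. Random packings and coverings of the unit n-sphere. *Bell Syst. Tech. J.*, 1967.
- S. Yoo, K. Kim, H. Joo, J. Bang, H. Kim. SPACE-LoRA: Allocating activation-subspace protection for continual learning. arXiv:2609.34453, 2026.

## A PROOFS OF THE UPPER BOUNDS

*Proof of Lemma 5.4.* Put $\kappa=1+\epsilon$. The function $\Phi$ is even, convex and $C^2$, with $\Phi(0)=0$. Since $\beta(\kappa)=2k$, the set $\{\Phi\le k\}$ is a compact subset of the open unit ball, and $s_j^2\le\kappa q_j$ on it. So $N$ is a norm and part 1 holds.

On $\{\Phi=k\}$, convexity gives $\langle\nabla\Phi(x),x\rangle\ge k>0$. The implicit function theorem, applied to $\Phi(x/N(x))=k$, gives the stated smoothness.

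By homogeneity, it suffices to prove part 2 when $N(x)=1$. There $\nabla N$ is parallel to $\nabla\Phi$. Differentiating $\Phi(x/N(x))=k$ twice along $v\perp\nabla\Phi(x)$ gives

$$\tfrac12\nabla^2(N^2)[v,v]=\frac{\nabla^2\Phi[v,v]}{\langle\nabla\Phi,x\rangle}.\tag{9}$$

We also have $s\phi'(s)-\phi(s)=\int_0^su\phi''(u)\,du=(1-s^2)^{-m/2}-1$, so

$$\frac{1-s^2}{m}\,\phi''(s)=s\phi'(s)+1-\phi(s).\tag{10}$$

Let $J=\{j:s_j^2>q_j\}$. Each $j\in J$ contributes more than 1 to $\Phi(x)=k$, so $|J|\le k-1$. Let $\tilde b_j$ be the component of $b_j$ orthogonal to $x$. Since $\|x\|\le1$, we have $\|\tilde b_j\|^2\le1-s_j^2$. Put

$$S=\sum_j\pi_j\phi''(s_j)\,\tilde b_j\tilde b_j^\top .$$

Let $Z$ be the span of $x$, $\nabla\Phi(x)$, the vectors $b_j$ with $j\in J$, and the top $m-1$ eigenvectors of $S$. Then $\dim Z\le m+k$.

Write $z=\kappa\|x\|^2$ and $z_j=s_j^2/q_j$. For a unit vector $v\perp Z$, the terms $\beta(z_j)$ have zero second derivative along $v$, and $v^\top Sv\le\operatorname{tr}S/m$. By (10),

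$$\nabla^2\Phi[v,v]=2\kappa\beta'(z)+v^\top Sv\le2\kappa\beta'(z)+\sum_j\pi_js_j\phi'(s_j)+\sum_j\pi_j\big(1-\phi(s_j)\big).$$

Because $\sum_j\pi_j\le k=\Phi(x)$, the last sum is at most $\beta(z)+\sum_j\beta(z_j)$. Now $\beta(z)\le(z-1)\beta'(z)$, and both $\beta$ and $\beta'$ vanish for $z\le1$. Thus $2\kappa\beta'(z)+\beta(z)\le2\kappa z\beta'(z)$ and $\beta(z_j)\le2z_j\beta'(z_j)$. It follows that

$$\nabla^2\Phi[v,v]\le\kappa\Big(2z\beta'(z)+\sum_j\pi_js_j\phi'(s_j)+\sum_j2z_j\beta'(z_j)\Big)=\kappa\langle\nabla\Phi,x\rangle .$$

Together with (9), this proves part 2. ∎

*Proof of Theorem 5.6.* Let $\psi=Q_1$ for (a) and $\psi=Q_2$ for (b). Fix $X>\Gamma(\psi,\Delta)$ and run Algorithm 1 with the corresponding schedule $\rho$. This schedule is increasing, and $\int_0^12\rho^{-2}<\Delta$ by (2).

We choose $\epsilon\le1/7$, then $\gamma$, then $h\le\epsilon$, and finally let $R\to\infty$. Constants in $O(\cdot)$ depend only on $X$ and $\psi$. Throughout, $w$ denotes the algorithm's iterate, which ignores the rotation rounds and stays in $\mathcal H$.

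**Step 1: the levels.** For (a), give every task the level $Q_1$, so that $\sum_j\pi_j=k/2$.

For (b), give the level $Q_2$ to tasks with $|c_j|>\theta$ and the level $Q_1$ to the rest. Since $\xi\perp U_0$, we have $\sum_jc_j^2\le T/k$. So at most $T/(k\theta^2)$ tasks receive $Q_2$, and $\sum_j\pi_j\le k/2+k/2$. Condition (3) holds in both cases.

**Step 2: ball phases.** A ball phase that starts at time $t$ starts with $\|w\|\le\rho(t)$. Its sphere move is centered at the origin and has $\rho(t)\le\ell\le\rho(t)+\eta$. For large $R$, throughout the phase,

$$\|w\|^2\le\rho(t)^2+2\epsilon\le X+2\epsilon.\tag{11}$$

In particular, a locked phase starts with $\rho_0^2\le\rho(t_0)^2+2\epsilon$.

**Step 3: one locked move.** The parameters $\xi,\rho_0,b_1,\dots,b_T$ lie in a compact set, and there are finitely many assignments of levels. So all the norms $N$ are Lipschitz with one constant $C$, which does not depend on $\gamma$. Choose $\gamma$ with $2C\gamma\sqrt{X+2}\le\epsilon$. Then also $N(0,\gamma)^2\le\epsilon$.

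Consider a move that starts at time $t$ from a point $w^\circ$ with $V(w^\circ)\le X+2$. Euler's identity for $N^2$ gives

$$\langle\nabla V(w^\circ),w^\circ\rangle\ge2u^2+2N^2-\gamma\,\partial_\gamma(N^2)\ge2\|w^\circ\|^2-\epsilon .$$

Since $\|w^\circ\|>\rho(t)\ge\rho(0)>0$, the gradient is nonzero for small $\epsilon$, and

$$\ell\ge(1-O(\epsilon))\,\rho(t).\tag{12}$$

For large $R$, we have $\|p\|\le2h$ throughout the move. By (7), $p=p'+\langle\nu,p\rangle\nu$ with $p'\perp W$ and $|\langle\nu,p\rangle|\le(\tau+\|p\|^2)/(2\ell)$.

We also have $\|w^\circ\|^2\le V(w^\circ)\le X+2$. On bounded sets, the Hessians of all the possible potentials $V$ are uniformly bounded and equicontinuous, by compactness. Hence, for small $h$, the Taylor remainder and the Hessian terms involving $\nu$ total at most $\epsilon(\tau+\|p\|^2)$. By (6), (7) and the choice of $\ell$,

$$\begin{aligned}V(w^\circ+p)-V(w^\circ)&\le(1+3\epsilon)(\tau-\|p\|^2)+(1+\epsilon)\|p\|^2+\epsilon(\tau+\|p\|^2)\\&=(1+4\epsilon)\tau-\epsilon\|p\|^2.\end{aligned}\tag{13}$$

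**Step 4: the number of moves.** A locked phase starts with $V\le\rho(t_0)^2+3\epsilon$. Apply (13) inductively. At every round of the phase,

$$V(w)+\epsilon\sum_{\text{completed moves}}\|p\|^2\le\rho(t_0)^2+1-t_0+7\epsilon\le X+2.\tag{14}$$

This also maintains the hypothesis of Step 3. Since $V\ge0$, at most $(X+2)/(\epsilon h^2)$ moves of the phase end by displacement. At most $h^{-2}$ end by duration. There are at most $1/\epsilon+1$ ball phases, and each is followed by at most one locked phase. The total number of moves is therefore at most some $B$ that depends neither on $R$ nor on the updates.

**Step 5: the drift.** For large $R$, every ball phase and every locked move lasts time at most $2\epsilon$. By Step 2 and (12), the radius in use at any time $t$ is at least $(1-O(\epsilon))\rho(t)$. By Section 4.2, the drift within moves is at most

$$(1+O(\epsilon))\int_0^12\rho^{-2}+o(1).$$

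Rotating through their principal angles joins any two rank-$d$ projectors by a path of Frobenius length at most $\pi\sqrt{d/2}$. The rotations therefore add drift at most $B\pi^2d/(2R^{1/4})=o(1)$. For small $\epsilon$ and large $R$, the total drift is below $\Delta$.

The updates received during rotations separate the true iterate from $w$ by at most $B\eta\lceil R^{1/4}\rceil=o(1)$.

**Step 6: the interference.** Ball phases are covered by (11). In a locked phase, (14) and the last term of (5) give

$$u^2\le\rho(t_0)^2+3\epsilon,\qquad N(y,\gamma)^2\le\rho(t_0)^2+1-t_0-u^2+7\epsilon .$$

We have $\langle a_j,w\rangle=c_ju+c_j'\langle b_j,y\rangle$ with $c_j^2+c_j'^2\le1$. For a task with level $\psi$, Cauchy–Schwarz and Lemma 5.4 give

$$\begin{aligned}\langle a_j,w\rangle^2&\le(1-\psi)u^2+\psi\big(\rho(t_0)^2+1-t_0\big)+O(\epsilon)\\&\le\rho(t_0)^2+\psi(1-t_0)+O(\epsilon)=X+O(\epsilon).\end{aligned}$$

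The remaining tasks in (b) have $|c_j|\le\theta$ and level $Q_1$. For them,

$$|\langle a_j,w\rangle|\le\theta\sqrt X+\sqrt{Q_1(X+1)}+O(\sqrt\epsilon).$$

Letting $\epsilon\to0$ and then $X\downarrow\Gamma(\psi,\Delta)$ proves (a) and (b).

**Step 7: proof of (8).** Put $s^2=(1-z^{-2/m})_+$ with $s\ge0$. If $s+\sqrt{2/m}\ge1$, there is nothing to prove. Otherwise, since $\phi''$ increases on $[0,1)$,

$$\phi\big(s+\sqrt{2/m}\big)\ge\phi''(s)/m\ge(1-s^2)^{-m/2}\ge z.\qquad∎$$

## B PROOFS OF THE LOWER BOUNDS AND THE SHARP LAW

*Proof of Lemma 5.5.* Put $\alpha_*=\arcsin\sqrt{d/M}$. We send the updates in episodes, each with a parameter $0<\omega\le0.1$.

Suppose an episode starts in round $r_0$. Since $\operatorname{tr}P_{r_0}=d$, there is a vector $g=\pm g_i$ with $\|P_{r_0}g\|^2\le d/M$ and $\langle g,w_{r_0}\rangle\ge0$. Write $\alpha_r=\arcsin\|P_rg\|$ and $n_*=\lceil(\pi/2-\alpha_*)/\omega\rceil$. For $s=0,\dots,n_*-1$, proceed as follows in round $r=r_0+s$:

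- If $\alpha_r>\alpha_*+s\omega$, abort and start a new episode in the same round. This cannot happen at $s=0$.
- Otherwise send the unit vector along $(I-P_r)g$. This increases $\langle g,w\rangle$ by $\eta\cos\alpha_r$.

A completed episode ends with

$$\langle g,w\rangle\ge\eta\sum_{s<n_*}\cos(\alpha_*+s\omega)\ge\frac\eta\omega\int_{\alpha_*}^{\pi/2}\cos\alpha\,d\alpha=\frac\eta\omega\big(1-\sqrt{d/M}\big).\tag{15}$$

Now consider an episode aborted after $s$ rounds. Let $\zeta_r\in[0,\pi/2]$ be the largest principal angle between the ranges of $P_r$ and $P_{r+1}$. Then $\|P_{r+1}-P_r\|_F^2\ge2\sin^2\zeta_r$. The triangle inequality on the sphere gives $|\alpha_{r+1}-\alpha_r|\le\zeta_r$. So the $s$ angles $\zeta_r$ of the episode have sum greater than $s\omega$.

The tangent line of $\sin^2$ at $\omega$ lies below $\sin^2$ on $[0,\pi/2]$. On $[0,\pi/4]$ this follows from convexity. On $[\pi/4,\pi/2]$ the line is at most $\omega^2+\pi\omega<1/2$. The aborted episode therefore costs at least $2s\sin^2\omega$ in drift.

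For part 1, use $\omega=2\sqrt{\Delta/R}+4/R$ in every episode. Then $R\ge40$ and $n_*\le\pi R/8+1\le R/2$. If no episode were completed, the aborted ones would cover at least $R/2$ rounds and cost at least $R\sin^2\omega>\Delta$. So (15) applies.

For part 2, use $\omega=\eta/\rho(r_0/R)$, so that every episode has $O(\sqrt R)$ rounds. If none were completed, uniform continuity of $\rho$ would give drift at least $\int_0^12\rho^{-2}-o(1)>\Delta$. So (15) applies again, and $\rho$ changes by $o(1)$ during the completed episode. ∎

*Proof of Theorem 5.7.* Let $E$ be a subspace of dimension $d+1$, with projector $\Pi_E$. In every round, $E\cap\ker P_r$ contains a unit vector $\delta_r$, and we may choose its sign so that $\langle\delta_r,w_r\rangle\ge0$. This update increases $\|\Pi_Ew\|^2$ by at least $\eta^2$ and leaves the component of $w$ in $E^\perp$ unchanged. Zigzagging in this way from time $t_0$ onward gives

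$$\|\Pi_Ew_R\|^2\ge1-t_0.\tag{16}$$

For (a), take $T$ tasks in $E$ that attain $\chi(T)$, and use $t_0=0$.

For (b), take $b_1,\dots,b_n\in E$ attaining $\psi:=\chi(n)$, and take orthonormal vectors $g_1,\dots,g_M$ orthogonal to $E$. The tasks are

$$\cos(\pi l/L)\,g_i+\sin(\pi l/L)\,b_j,\qquad i\le M,\quad j\le n,\quad 0\le l<L,$$

with repetitions to reach $T$ tasks. Fix $X\in(\psi,\Gamma(\psi,\Delta))$. By (2), its schedule satisfies $\int_0^12\rho^{-2}>\Delta$.

Send the updates of Lemma 5.5(2) until they succeed for some $g_i$, at a time $t_0$. Then zigzag in $E$. By (16), for some $j$,

$$\begin{aligned}\langle g_i,w_R\rangle^2+\langle b_j,w_R\rangle^2&\ge\big(1-\sqrt{d/M}\big)^2\rho(t_0)^2+\psi(1-t_0)-o(1)\\&\ge\big(1-\sqrt{d/M}\big)^2X-o(1).\end{aligned}$$

Every vector in the plane of $g_i$ and $b_j$ is within angle $\pi/(2L)$ of one of the $L$ task lines in that plane. Letting $X\uparrow\Gamma(\psi,\Delta)$ proves (b). ∎

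**Lemma B.1** (Sphere Covering.) For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for all $n,d\ge1$,

$$\chi(n)\ge(1-\epsilon)f(n/d)-C_\epsilon/d .$$

*Proof.* This is a standard consequence of the ε-net theorem of Haussler & Welzl (1987) and Blumer et al. (1989). Spherical caps have VC dimension at most $d+2$, so that theorem gives the following. For $0<\mu\le1/2$, some set of $O((d/\mu)\ln(1/\mu))$ points of $S^d$ meets every cap of normalized measure at least $\mu$. The implied constant is absolute.

Put $z=n/d$. If $z$ or $d$ is bounded in terms of $\epsilon$, then $f(z)=O_\epsilon(1/d)$ and the claim is trivial. So assume both are large, and put $s=\sqrt{f(z^{1-\epsilon/2})}$. By (1), $s^2\ge(1-\epsilon/2)f(z)$ and $ds^2$ is large.

One coordinate of a uniform point of $S^d$ has density at least $c\sqrt d\,(1-u^2)^{(d-2)/2}$, for an absolute constant $c\in(0,1/2]$. Integrate over $[s-d^{-1/2},s]$. Every cap $\{b:\langle b,x\rangle\ge s-d^{-1/2}\}$ has measure at least

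$$c(1-s^2)^{d/2}=c\,z^{-(1-\epsilon/2)} .$$

Some set of $O(d\,z^{1-\epsilon/2}\ln z)\le n$ points meets all these caps. Hence $\chi(n)\ge(s-d^{-1/2})^2\ge(1-\epsilon)f(z)$. ∎

*Proof of Theorem 5.8.* Write $\mathcal M=\max\{\psi_1,\Gamma(\psi_2,\Delta)\}$, and first let $\Delta$ be finite. We have $\psi_2\le\psi_1\le\mathcal M$, and (1) gives $1/d=o(\psi_1)$. None of the error factors below depends on $\Delta$.

**Lower bound.** Fix $\epsilon$ and $L$. Theorem 5.7(a) and Lemma B.1 give $\mathcal I\ge(1-\epsilon-o(1))\psi_1$.

In Theorem 5.7(b), take $M=Ld$ and $n=\lfloor T/(L^2d)\rfloor$. By (1) and Lemma B.1, $\chi(n)\ge\psi_2-(\epsilon+o(1))\psi_1$. Since $\Gamma$ is nondecreasing and 1-Lipschitz,

$$\mathcal I\ge\cos^2\!\Big(\frac\pi{2L}\Big)\big(1-L^{-1/2}\big)^2\,\big[\Gamma(\psi_2,\Delta)-(\epsilon+o(1))\mathcal M\big].$$

Letting $\epsilon\to0$ and $L\to\infty$, the two bounds give $\mathcal I\ge(1-o(1))\mathcal M$.

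**Upper bound.** Fix a small $\theta$, and take $k=\lfloor\theta d\rfloor$ and $m=d-2k-1$. By (8) and (1),

$$Q_i\le\psi_i+(O(\theta)+o(1))\,\psi_1\qquad(i=1,2).$$

Therefore both $Q_1$ and $X_2$ are at most $(1+O(\theta)+o(1))\mathcal M$.

If $T\le e^{\sqrt d}$, then $Q_1\to0$. Theorem 5.6(b) gives $\mathcal I\le(1+O(\theta)+o(1))\mathcal M$.

If $T>e^{\sqrt d}$, then (1) gives $\psi_1-\psi_2\le2\ln d/d=o(\psi_1)$. Theorem 5.6(a) and the Lipschitz property of $\Gamma$ give the same bound.

Letting $\theta\to0$ proves the theorem for finite $\Delta$.

For $\Delta=\infty$ we have $\mathcal M=\psi_1$. The lower bound from Theorem 5.7(a) still applies. The upper bound follows by letting $\Delta\to\infty$, since $\mathcal I$ is nonincreasing in $\Delta$. ∎
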